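# Parallel SGD with Descent for Every Data Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan, Keerthi, Sundararajan and Bottou compute the direction of a batch descent method from parallel runs of gradient-corrected SGD, and discard any run that fails an angle test. We ask which weighted averages of the SGD iterates make the test unnecessary. We consider smooth convex losses with $L_2$ regularization, and learning rates up to the inverse smoothness constant of one example. A weight profile $A$ gives a descent direction for every data order if and only if it is non-increasing. For such a profile with $A(1)>0$, and exact line search, the worst-case number of iterations needed to halve the error has the order of the condition number $\kappa$ exactly when $\int_0^1 dt/|A'(t)|<\infty$. It has order $\kappa^{3/2}$, the largest possible, exactly when $A$ is constant on an interval. Thus tail averaging can point uphill and uniform averaging can be slow, while a linear taper favouring the early iterates attains the rate of gradient descent, up to a constant, on every sample path.

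**Introduction.** Consider training a linear classifier on $P$ nodes, where node $p$ holds the examples $(x_i,y_i)$, $i\in I_p$. We take $|I_p|=n$, padding with zero losses if needed. Each $\ell_i(w)=l(w\cdot x_i,y_i)$ is convex with a Lipschitz gradient. The objective is
$$f(w)=\tfrac{\lambda}{2}\|w\|^2+\sum_p L_p(w),\qquad L_p=\sum_{i\in I_p}\ell_i,\qquad \lambda>0 .$$
Let $w^\star$ be its minimizer, $L$ a Lipschitz constant of $\nabla f$, and $\kappa=L/\lambda$. At an iterate $w^r$ write $g^r=\nabla f(w^r)$ and $\Delta^r=f(w^r)-f(w^\star)$.

In the method of Mahajan et al. [1], node $p$ runs $s$ epochs of SGD on the tilted local function
$$\hat f_p(w)=\tfrac{\lambda}{2}\|w\|^2+cL_p(w)+\big(g^r-\lambda w^r-c\nabla L_p(w^r)\big)\cdot(w-w^r). \tag{1}$$
They use $c=1$; the choice $c=P$ appears in [2, 3]. Put $\psi_i(w)=\frac\lambda2\|w\|^2+cn\,\ell_i(w)$, and let $\hat L$ be a common Lipschitz constant of the $\nabla\psi_i$. We use the SGD steps of [2]:
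$$v^0=w^r,\qquad v^k=v^{k-1}-\eta\big(\nabla\psi_{i_k}(v^{k-1})-\nabla\psi_{i_k}(w^r)+g^r\big),\qquad k=1,\dots,m=sn. \tag{2}$$
They form one stage of SVRG [4] with snapshot $w^r$. The displacements of the nodes are combined, and a line search follows.

A node's displacement need not point downhill. So [1] replaces it by $-g^r$ whenever its angle with $-g^r$ reaches a threshold $\theta$. For $\theta>\cos^{-1}(1/\kappa)$ and a local solver that converges linearly in mean square, [1] shows that failure of the angle condition becomes unlikely as $s$ grows. The contraction factor given in [2] is $1-\Omega(\kappa^{-4})$.

Later analyses of such steps do without the test, but they have one of two limitations. (a) Some restrain the local movement. For SVRG in a fixed order, Malinovsky et al. [5] need $\eta=O(\sqrt{\lambda/\hat L}/(n\hat L))$ and obtain $O((\hat L/\lambda)^{3/2}\log(1/\epsilon))$ epochs, although they ask only $f$ to be strongly convex. Federated analyses bound $\eta m$ by an inverse smoothness or dissimilarity constant [6, 7], or add a proximal term [8]. (b) Others allow $\eta$ of order $1/\hat L$, but need random sampling and hold in expectation [4, 9]. Cyclic variants of Finito match the rate of gradient descent [10, 11], but store a vector for each example.

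We leave the steps (2) alone and change what a node reports. *Which weighted averages of $v^1,\dots,v^m$ give a descent direction in every order, and how fast is the resulting method?* The usual advice is to favour late iterates [12]. Here the early ones should be favoured. The table gives the worst case over problems, partitions, orders, $s$ and $\eta\le1/\hat L$, with exact line search.

| Weight of $v^k$ | Always downhill? | Iterations to halve $\Delta^r$ |
|---|---|---|
| last iterate, last half, or $\propto k$ | no | may never move |
| uniform | yes | $\Theta(\kappa^{3/2})$ |
| $\propto 2+\cos(\pi k/m)$ | yes | of order strictly between $\kappa$ and $\kappa^{3/2}$ |
| $\propto 2m-k$ | yes | $\Theta(\kappa)$ |

To our knowledge, these are the first linear rates for the steps (2) that hold in every order with $\eta=1/\hat L$ and no fallback direction.

**A method without the angle test.** Algorithm 1 is the method of [1] with the test removed and an average as the output of SGD.

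> **Algorithm 1.** Choose $w^0$, $s\ge1$, $0<c\le P$, $0<\eta\le1/\hat L$, and weights $a_1,\dots,a_m\ge0$ with sum $1$. For $r=0,1,\dots$:
> 1. Compute $g^r$, and stop if it is zero.
> 2. In each node $p$ run (2). Each epoch visits every example of the node once, in any order.
> 3. In each node form $d_p=\sum_k a_k(v^k-w^r)$.
> 4. Form a convex combination $d^r=\sum_p\nu_pd_p$ with $c\nu_p\le1$.
> 5. Find $t\ge0$ by line search and set $w^{r+1}=w^r+td^r$.

For $c=1$, step 4 allows any convex combination. The orders may be chosen by an adversary who sees the whole run. The line search is either exact, or satisfies the Armijo and Wolfe conditions
$$f(w^{r+1})\le f(w^r)+\alpha t\,g^r\cdot d^r,\qquad g^{r+1}\cdot d^r\ge\beta\,g^r\cdot d^r,\qquad 0<\alpha<\beta<1 .$$
For a descent direction both choices give
$$\Delta^r-\Delta^{r+1}\ge\frac{\omega}{L}\,\frac{(g^r\cdot d^r)^2}{\|d^r\|^2}. \tag{3}$$
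For exact search $\omega=\frac12$, by smoothness. Otherwise $\omega=\alpha(1-\beta)$, since the Wolfe condition forces $Lt\|d^r\|^2\ge(1-\beta)|g^r\cdot d^r|$.

**Theorem 1.** Let $a_1\ge\dots\ge a_m$ and $\eta\le1/\hat L$. For every sequence $i_1,\dots,i_m$, the vector $d_p$ lies in the ball whose diameter is the segment from $-\eta g^r$ to $-g^r/\lambda$. So does $d^r$. In particular,
$$\cos\angle(-g^r,d_p)\ge\frac{2\sqrt{\eta\lambda}}{1+\eta\lambda}.$$

The sequence need not consist of permutations, so sampling with replacement is included. For $\eta=1/\hat L$ the ball cannot be made smaller. Indeed, with one least squares example and $s\to\infty$, the uniform average tends to $-(\nabla^2\psi_1)^{-1}g^r$, which covers the boundary of the ball as $x_1$ rotates. The proof is a passivity argument of the kind used in control theory [13].

*Proof.* Throughout the paper put $u=-g^r$, $e_k=v^k-w^r$, $T=\eta m$, $q=1-\eta\lambda$, $a_{m+1}=0$, and
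$$h_i(z)=\psi_i(w^r+z)-\psi_i(w^r)-\nabla\psi_i(w^r)\cdot z .$$
Each $h_i$ is $\lambda$-strongly convex and $\hat L$-smooth, with minimum value $h_i(0)=0$. Then (2) reads
$$e_k=\tilde e_k+\eta u,\qquad \tilde e_k=e_{k-1}-\eta\nabla h_{i_k}(e_{k-1}),\qquad e_0=\tilde e_1=0 .$$
The map $z\mapsto z-\eta\nabla h_i(z)$ fixes $0$ and is the gradient of a convex $q$-smooth function. Co-coercivity gives $\|\tilde e_k\|^2\le q\,\tilde e_k\cdot e_{k-1}$. One consequence, valid for any weights, is
$$\|e_k\|\le\|e_{k-1}\|+\eta\|u\|,\qquad\text{and hence}\qquad \|e_k\|\le T\|u\|. \tag{4}$$
Another is that, for $k\ge2$,
$$\|\tilde e_k\|^2\le\tfrac q2\big(\|\tilde e_k\|^2+\|\tilde e_{k-1}\|^2\big)+q\eta\,\tilde e_k\cdot u .$$
Multiply by $a_k$, sum, and use $a_k\le a_{k-1}$ and $\tilde e_1=0$. This gives $\lambda\sum_ka_k\|\tilde e_k\|^2\le q\,(d_p-\eta u)\cdot u$. By Jensen's inequality the left side is at least $\lambda\|d_p-\eta u\|^2$. Therefore
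$$(d_p-\eta u)\cdot(\lambda d_p-u)\le0,$$
which describes the ball. Expanded, it says $(1+\eta\lambda)\,u\cdot d_p\ge\lambda\|d_p\|^2+\eta\|u\|^2\ge2\sqrt{\eta\lambda}\,\|d_p\|\|u\|$. ∎

Inserting this angle in (3) gives only the factor $1-\Omega(\eta\lambda/\kappa)$. A better rate follows because each epoch visits every example. For positive non-increasing weights define
$$\sigma=ma_m\in(0,1],\qquad \frac1\tau=\frac1m\sum_{k=1}^m\frac{a_k^2}{a_k-a_{k+1}},$$
with $\tau=0$ if a denominator vanishes. We call $a_k\propto2m-k$ the *linear taper*. It satisfies $\frac23\le ma_k\le\frac43$ and $a_k-a_{k+1}\ge a_k/(2m)$, so it has $\sigma\ge\frac23$ and $\tau\ge\frac12$.

**Theorem 2.** With positive non-increasing weights, every iteration of every run of Algorithm 1 satisfies
$$\Delta^{r+1}\le\Big(1-\frac{\omega\sigma}{\kappa}\max\Big\{\frac{\tau}{2+\tau},\ \frac{\sigma}{4\sqrt\kappa}\Big\}\Big)\Delta^r .$$
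For the linear taper and exact line search, $\Delta^{r+1}\le\big(1-\frac1{15\kappa}\big)\Delta^r$.

The last bound does not depend on $\eta$, $s$, $n$, $P$, the partition or the orders. It involves the smoothness $L$ of the whole objective, which can be far smaller than $\hat L$. The proof starts from the regret calculation for online gradient descent [14], in its form for smooth non-negative losses [15]. We read that calculation as a lower bound on the slope $u\cdot d_p$.

*Proof. Step 1: one SGD step.* Convexity, $\|\nabla h_i\|^2\le2\hat Lh_i$ and $\eta\hat L\le1$ give, for every $z$,
$$\|\tilde e_k-z\|^2\le\|e_{k-1}-z\|^2+2\eta h_{i_k}(z).$$
Also $\|\tilde e_k-z\|^2\ge\|e_k-z\|^2-2\eta\,u\cdot(e_k-z)$. Hence
$$u\cdot e_k\ge u\cdot z-h_{i_k}(z)+\frac{\|e_k-z\|^2-\|e_{k-1}-z\|^2}{2\eta}. \tag{5}$$
Take $z=0$ and sum by parts. For any $b_1\ge\dots\ge b_m\ge b_{m+1}=0$,
$$2\eta\sum_kb_k\,u\cdot e_k\ge\sum_k(b_k-b_{k+1})\|e_k\|^2\ge0. \tag{6}$$

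*Step 2: the slope is large.* Let $F(z)=f(w^r+z)-f(w^r)$ and $F_p(z)=\hat f_p(w^r+z)-\hat f_p(w^r)$. Let $B_p(z)\ge0$ be the error of the linearization of $L_p$ at $w^r$. Then
$$F_p(z)=-u\cdot z+\tfrac\lambda2\|z\|^2+cB_p(z),\qquad F(z)=-u\cdot z+\tfrac\lambda2\|z\|^2+\sum_pB_p(z).$$
So $\sum_p\nu_pF_p\le F$. Since the epochs are complete, $\frac1m\sum_kh_{i_k}(z)-u\cdot z=F_p(z)$.

Multiply the sum of (5) over $k$ by $a_m$, and use (6) for the remaining weights $b_k=a_k-a_m$. We get $u\cdot d_p\ge\sigma\big(-F_p(z)-\|z\|^2/(2T)\big)$. Combining the nodes,
$$u\cdot d^r\ge\sigma\max_z\Big(-F(z)-\frac{\|z\|^2}{2T}\Big).$$
For every $\rho>0$,
$$\max_z\Big(-F(z)-\frac\rho2\|z\|^2\Big)\ge\max\Big\{\frac{\lambda\Delta^r}{\lambda+\rho},\ \frac{\|u\|^2}{2(L+\rho)}\Big\}. \tag{7}$$
The first bound comes from strong convexity at $z=\frac{\lambda}{\lambda+\rho}(w^\star-w^r)$, and the second from smoothness at $z=u/(L+\rho)$. Thus
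$$u\cdot d^r\ge\frac{\sigma\lambda T}{1+\lambda T}\,\Delta^r,\qquad u\cdot d^r\ge\frac{\sigma T\|u\|^2}{2(1+LT)}. \tag{8}$$

*Step 3: the direction is not too long.* Put $\Lambda=T\,u\cdot d^r/\|d^r\|^2$. The ball of Theorem 1 lies inside the ball $\{d:u\cdot d\ge\lambda\|d\|^2\}$, so $\Lambda\ge\lambda T$. Now (3) and (8) give
$$\Delta^r-\Delta^{r+1}\ge\frac{\omega\sigma}{\kappa}\,\frac{\Lambda}{1+\lambda T}\,\Delta^r\ge\frac{\omega\sigma}{\kappa}\,\frac{\Lambda}{1+\Lambda}\,\Delta^r. \tag{9}$$
We bound $\Lambda$ in two further ways. If $\tau>0$, the Cauchy–Schwarz inequality and (6) give
$$\|d_p\|^2\le\frac m\tau\sum_k(a_k-a_{k+1})\|e_k\|^2\le\frac{2T}{\tau}\,u\cdot d_p .$$
This inequality passes to convex combinations, so $\Lambda\ge\tau/2$. Next, $LT\le\kappa\Lambda$, (8) and (4) give
$$\Lambda(1+\kappa\Lambda)\ge\frac\sigma2\cdot\frac{T^2\|u\|^2}{\|d^r\|^2}\ge\frac\sigma2. \tag{10}$$
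Hence $\Lambda\ge\sigma/(3\sqrt\kappa)$. Insert both bounds in (9). ∎

For $c=1$ these estimates apply to each $d_p$, by taking $\nu_p=1$. With the linear taper we have $1+LT\le(\kappa+4)\Lambda$, so (8) gives $\cos^2\angle(-g^r,d_p)\ge1/(3\kappa+12)$. If $\kappa\ge6$, the test of [1] is therefore never triggered, for any $s$ and any $\theta>\cos^{-1}(1/\kappa)$.

**Which weights work.** A *profile* is a left-continuous, Riemann integrable function $A:(0,1]\to[0,\infty)$ with integral $1$. It defines the weights $a_k\propto A(k/m)$. If $A$ is non-increasing, then $A'$ exists almost everywhere, and we put $A(0)=\sup A$.

Let $R(\kappa)$ be the largest number of iterations that Algorithm 1, with these weights and exact line search, needs to halve $\Delta^0$. The maximum is over all problems with $L/\lambda\le\kappa$, all partitions and orders, and all other choices the algorithm allows.

**Theorem 3.** Let $A$ be a profile.

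(i) $d^r$ is always a descent direction if and only if $A$ is non-increasing. For every other profile, and for the last iterate, there is a problem and an order for which $g^r\cdot d^r>0$ at every $w^r\ne w^\star$.

Suppose now that $A$ is non-increasing and $A(1)>0$.

(ii) $R(\kappa)=\Omega(\kappa)$. If $\int_0^1dt/|A'(t)|<\infty$, then $R(\kappa)=\Theta(\kappa)$. Otherwise $R(\kappa)/\kappa\to\infty$.

(iii) If $A$ is constant on an interval, then $R(\kappa)=\Theta(\kappa^{3/2})$. Otherwise $R(\kappa)=o(\kappa^{3/2})$.

The counterexamples and lower bounds use least squares with at most three features, two nodes, $c=s=1$ and one fixed order. They hold for any prescribed value of $\eta\hat L\in(0,1]$. The slow runs contract by the same factor in every iteration, so the lower bounds persist at high accuracy.

The construction presents examples whose directions turn slowly. Each SGD step then rotates the displacement while barely shortening it. This property of successive projections is well known; see [16] for its use in learning. In our setting it makes the mean displacement of the two nodes travel around a circle, downhill for half a turn and uphill for the other half.

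**Lemma 1.** Fix $\eta\in(0,1]$, a profile $A$, and finitely many disjoint intervals $W_j=(t_j,t_j+\gamma_j]\subset(0,1]$. For each large $\kappa$ there is a least squares problem on $\mathbb R^3=\mathbb C\times\mathbb R$, with
$$P=2,\quad c=s=1,\quad L=\hat L=1,\quad \lambda=1/\kappa,\quad m=\lfloor\sqrt\kappa/\eta\rfloor,$$
and a fixed order with the following property. If $\nu_1=\nu_2=\frac12$ and $w^r-w^\star=(\zeta,\xi)$, then
$$\Delta^r=\tfrac12|\zeta|^2+\tfrac\lambda2\xi^2,\qquad d^r=-(\mu\zeta,\ b\xi), \tag{11}$$
where $\mu\in\mathbb C$ and $b\in(0,\lambda T]$ do not depend on $w^r$. As $\kappa\to\infty$,
$$\frac\mu T\to M=\sum_j\frac{\gamma_j}{4\pi}\int_{W_j}A(t)\big[\sin\varphi_j(t)+\mathrm i\,(1-\cos\varphi_j(t))\big]dt,\qquad \varphi_j(t)=\frac{2\pi(t-t_j)}{\gamma_j}. \tag{12}$$
If $A$ is constant on each $W_j$, then $\operatorname{Re}\mu=O(1)$.

*Proof.* Call the $N_j$ indices $k$ with $k/m\in W_j$ the $j$th window. Put $\vartheta_k=2\pi/N_j$ in that window, and $\vartheta_k=\pi/2$ outside all windows. Let $\Theta_k=\vartheta_1+\dots+\vartheta_k$. The $k$th examples of the two nodes are
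$$\sqrt{(1-\lambda)/m}\,\big(\mathrm i\exp(\mathrm i\Theta_k),0\big)\qquad\text{and}\qquad\sqrt{(1-\lambda)/m}\,\big(\exp(\mathrm i\Theta_k),0\big).$$
The loss is $\frac12(w\cdot x-y)^2$, with arbitrary labels. The two examples are orthogonal, so $\nabla^2f=\operatorname{diag}(1,1,\lambda)$. Also $\hat L=1$. The third coordinate of $e_k$ is $-(1-q^k)\xi$, which gives $b=\sum_ka_k(1-q^k)\in(0,\lambda T]$.

Now let $e_k,e_k'\in\mathbb C$ be the planar displacements of the two nodes, and let $u=-\zeta$. Define the reflection $S_kz=\exp(2\mathrm i\Theta_k)\bar z$. Then
$$e_k=\Big[\tfrac q2(I+S_k)+\tfrac{1-\eta}2(I-S_k)\Big]e_{k-1}+\eta u,$$
and $e_k'$ obeys the same rule with $-S_k$ in place of $S_k$. Define $Y_k$ and $Z_k$ by $Y_k+Z_k=e_k+e_k'$ and $Y_k-Z_k=S_k(e_k-e_k')$. Since $S_k=\exp(2\mathrm i\vartheta_k)S_{k-1}$, we obtain
$$\begin{aligned}Y_k&=q\big[\chi_kY_{k-1}+(1-\chi_k)Z_{k-1}\big]+\eta u,\\ Z_k&=(1-\eta)\big[(1-\chi_k)Y_{k-1}+\chi_kZ_{k-1}\big]+\eta u,\end{aligned}\qquad \chi_k=\exp(\mathrm i\vartheta_k)\cos\vartheta_k,$$
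with $Y_0=Z_0=0$. This recursion is complex linear in $u$. So (11) holds with $\mu=\frac12\sum_ka_k(Y_k+Z_k)$, computed at $u=1$.

Take $u=1$. Constants below may depend on $\eta$ and the intervals. By (4), $Y_k$ and $Z_k$ are always $O(m)$. Outside the windows $\chi_k=0$, and for every $K\ge2$ the region $|Y|\le K+\eta$, $|Z|\le K$ is invariant. So values that are $O(1)$ stay $O(1)$ there.

Suppose a window of length $N$ and angle $\vartheta=2\pi/N$ is entered with $Y,Z=O(1)$. Since $|1-\chi_k|\le\vartheta=O(1/m)$, we have $|Z_k|\le(1-\eta)|Z_{k-1}|+O(1)$. Thus $Z_k=O(1)$ throughout the window. Since $\lambda=O(m^{-2})$, we also have $q\chi_k=\exp(\mathrm i\vartheta)+O(m^{-2})$. Hence
$$Y_k=\exp(\mathrm i\vartheta)Y_{k-1}+\eta+O(1/m).$$
Summing the geometric series, at the $j$th step of the window,
$$\tfrac12(Y_k+Z_k)=\frac{\eta}{2\vartheta}\big[\sin j\vartheta+\mathrm i\,(1-\cos j\vartheta)\big]+O(1). \tag{13}$$
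The main term vanishes at $j=N$, so the window is left with $Y,Z=O(1)$. By induction (13) holds in every window. Weighting it by $a_k$ gives Riemann sums for (12). If the weights are constant in each window, the sines sum to zero exactly. ∎

The next lemma adapts the classical zigzag of steepest descent [17] to a complex multiplier.

**Lemma 2.** Suppose (11) holds with $\operatorname{Re}\mu\ge2b>0$. There is a $w^0\ne w^\star$ from which exact line search gives, for all $r$,
$$\Delta^{r+1}\ge\Big(1-\frac{4b\operatorname{Re}\mu}{|\mu|^2}\Big)\Delta^r .$$

*Proof.* Let $B=\frac12|\zeta|^2$ and $C=\frac\lambda2\xi^2$. After a step $t$ the error is $B|1-t\mu|^2+C(1-tb)^2$. The two factors agree at
$$t^\star=\frac{2(\operatorname{Re}\mu-b)}{|\mu|^2-b^2}\le\frac{2\operatorname{Re}\mu}{|\mu|^2}.$$
This step minimizes the error exactly when $B(t^\star|\mu|^2-\operatorname{Re}\mu)=Cb(1-t^\star b)$. Both brackets are positive, because $t^\star|\mu|^2>2(\operatorname{Re}\mu-b)\ge\operatorname{Re}\mu$ and $1-t^\star b=|\mu-b|^2/(|\mu|^2-b^2)$. Start with the ratio $B/C$ that gives equality. Each iteration preserves this ratio and multiplies the error by $(1-t^\star b)^2\ge1-2t^\star b$. ∎

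*Proof of Theorem 3. Part (i).* Sufficiency is Theorem 1. For necessity, suppose $\operatorname{Re}M\ge0$ for every choice of a single interval. For $x\in[\gamma,1]$ let
$$A_\gamma(x)=\frac1\gamma\int_{x-\gamma}^xA(t)\Big(1-\cos\frac{2\pi(t-x)}\gamma\Big)dt .$$
Then $A_\gamma'(x)$ is a negative multiple of $\operatorname{Re}M$ for the interval $(x-\gamma,x]$. So every $A_\gamma$ is non-increasing. By left-continuity $A_\gamma\to A$ pointwise as $\gamma\to0$, so $A$ is non-increasing too.

Every other profile therefore has an interval with $\operatorname{Re}M<0$, and then $\operatorname{Re}\mu<0$ for large $\kappa$. Delete the third feature. By (11), $g^r\cdot d^r=-|\zeta|^2\operatorname{Re}\mu>0$ whenever $w^r\neq w^\star$. For the last iterate take $\vartheta_k=3\pi/(2m)$ for all $k$. The derivation of (13) is unchanged, and gives $\mu=\frac T{3\pi}(-1+\mathrm i)+O(1)$.

*Lower bounds in (ii) and (iii).* Let $A$ be non-increasing with $A(1)>0$. Theorem 1 gives $\operatorname{Re}\mu\ge\eta$, while $b\le T/\kappa\le\kappa^{-1/2}$. So Lemma 2 applies for large $\kappa$, and
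$$R(\kappa)\ge\frac{\kappa\,|\mu|^2}{8T\operatorname{Re}\mu}. \tag{14}$$
Since $\sin\varphi_j$ and $\cos\varphi_j$ integrate to zero over $W_j$,
$$\operatorname{Im}M\ge\frac{A(1)}{4\pi}\sum_j\gamma_j^2,\qquad \operatorname{Re}M\le\frac1{4\pi}\sum_j\gamma_j^2\big(A(t_j)-A(t_j+\gamma_j)\big). \tag{15}$$
If $A$ is constant on an interval, use that interval alone. Then $|\mu|=\Omega(T)$, $\operatorname{Re}\mu=O(1)$ and $T\sim\sqrt\kappa$. So (14) gives $R(\kappa)=\Omega(\kappa^{3/2})$.

Otherwise $A$ is strictly decreasing. Cut $(0,1]$ into $K$ equal cells, and let $D_h>0$ be the drop of $A$ across cell $h$. Put $Q=1/\min_hD_h$ and $J_K=\sum_h1/(K^2D_h)$. Split cell $h$ into $\lceil QD_h\rceil$ equal intervals, and use all of these as the $W_j$. Since $QD_h\le\lceil QD_h\rceil\le2QD_h$, (15) gives
$$\operatorname{Im}M\ge\frac{A(1)J_K}{8\pi Q},\qquad\operatorname{Re}M\le\frac{J_K}{4\pi Q^2}.$$
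By (12) and (14), for every $K$,
$$\liminf_{\kappa\to\infty}\frac{R(\kappa)}\kappa\ge\frac{A(1)^2J_K}{128\pi}>0 .$$
Now $J_K$ is the integral of the step function that equals $1/(KD_h)$ on cell $h$. This function tends to $1/|A'|$ almost everywhere. If $\int1/|A'|=\infty$, Fatou's lemma gives $J_K\to\infty$, and so $R(\kappa)/\kappa\to\infty$.

*Upper bounds in (ii) and (iii).* For every $m$ we have $\sigma\ge A(1)/A(0)$. So Theorem 2 gives $R(\kappa)=O(\kappa^{3/2})$.

Suppose $J=\int_0^11/|A'|$ is finite. The drop of $A$ across an interval is at least the integral of $|A'|$ over it. So for $k<m$ the Cauchy–Schwarz inequality gives
$$\frac1{A(k/m)-A((k+1)/m)}\le m^2\int_{k/m}^{(k+1)/m}\frac{dt}{|A'(t)|}.$$
Since $\sum_kA(k/m)\ge mA(1)$, it follows that $1/\tau\le1+A(0)^2J/A(1)$ for every $m$. Theorem 2 then gives $R(\kappa)=O(\kappa)$.

Finally, let $A$ be strictly decreasing, and fix $\varepsilon\in(0,\frac12)$. We claim that for large $\kappa$ every iteration has
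$$\Lambda\ge\frac{\sqrt\sigma}{4\varepsilon\sqrt\kappa}.$$
Since $\varepsilon$ is arbitrary, (9) then gives $R(\kappa)=o(\kappa^{3/2})$.

If $\|d^r\|\le2\varepsilon T\|u\|$, the claim follows from the first inequality of (10). Otherwise, by (4), the nodes with $\|d_p\|>\varepsilon T\|u\|$ have total weight $\sum\nu_p\ge\varepsilon$. Such a node has some $\|e_k\|>\varepsilon T\|u\|$. By (4) again, $k>\varepsilon m$, and $\|e_j\|\ge\frac12\varepsilon T\|u\|$ for $k-\varepsilon m/2\le j\le k$.

The sum of $a_j-a_{j+1}$ over these $j$ is at least $C_\varepsilon/m$, where $C_\varepsilon>0$ depends only on $A$ and $\varepsilon$. For $k=m$ this holds because the sum is at least $a_m$. For $k<m$ it holds because every interval of length $\varepsilon/2$ contains a cell of a fixed finite grid, across which $A$ drops. So (6) gives $u\cdot d_p\ge C_\varepsilon\varepsilon^2T\|u\|^2/8$ in these nodes, and $u\cdot d_p\ge0$ in the others. Hence $\Lambda\ge C_\varepsilon\varepsilon^3/8$, which proves the claim for large $\kappa$. ∎

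**Random orders.** Batch gradient descent also halves the error in $O(\kappa)$ iterations, and accelerated batch methods need fewer. The reason for running SGD is that it does much better on favourable data. The linear taper keeps this benefit. Let $\delta\ge0$ satisfy
$$F(z)\le F_p(z)+\tfrac\delta2\|z\|^2\qquad\text{for all } w^r,\ z,\ p .$$
For $c=P$ one can take the uniform Hessian dissimilarity of the nodes [7, 8]. For $c=P=1$ one can take $\delta=0$.

**Theorem 4.** Use the linear taper, $\nu_p=1/P$ and exact line search, with $\eta\le1/(128\hat L)$ and $m\ge128$. If the order of each epoch is drawn independently and uniformly, then
$$\mathbb E[\Delta^{r+1}\mid w^r]\le\Big(1-\frac{\lambda}{43\,(\lambda+\delta+1/T)}\Big)\Delta^r .$$

For $c=P=s=1$ and the largest allowed $\eta$, this gives the usual SVRG count of $O((1+\hat L/(\lambda n))\log(1/\epsilon))$ epochs. For several nodes the dependence on $\delta$ is linear, as in [7, 8]. Those papers allow an averaged dissimilarity, but set a parameter from its value, whereas Algorithm 1 does not use $\delta$. Theorem 2 still holds on every path. The proof adapts the coupling argument for random reshuffling of [18, 19, 9].

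*Proof.* Fix $w^r$ and a node. Put $\phi_i(z)=h_i(z)-u\cdot z$ and $G_k=\nabla\phi_{i_k}(e_{k-1})$, so that $e_k=e_{k-1}-\eta G_k$. Let
$$V_k=\mathbb E\|G_k\|^2,\quad V=\sum_ka_kV_k,\quad\Phi=\sum_ka_k\,\mathbb E\phi_{i_k}(e_{k-1}),\quad X=\tfrac12\eta V-\Phi .$$

*Step 1: regret.* Expand $\|e_k-z\|^2$ and sum by parts. The bounds on the taper and Jensen's inequality give, for fixed $z$,
$$\mathbb E\sum_ka_kG_k\cdot(e_{k-1}-z)\le\frac{2\|z\|^2}{3T}-\frac{\mathbb E\|d_p-z\|^2}{4T}+\frac{\eta V}2. \tag{16}$$
By convexity the left side is at least $\Phi-F_p(z)$. Hence
$$X\ge\frac{\mathbb E\|d_p\|^2}{4T},\qquad X\ge\Gamma_p:=\max_z\Big(-F_p(z)-\frac{2\|z\|^2}{3T}\Big)\ge\frac{\|u\|^2}{2(\hat L+4/(3T))}.$$

*Step 2: variance.* Smoothness and convexity give $\|\nabla h_i(z)\|^2\le2\hat L\,(\nabla\phi_i(z)\cdot z-\phi_i(z))$. With (16) at $z=0$, this yields $V\le4\hat LX+2\|u\|^2$. By Step 1,
$$\eta V\le\Big(8\eta\hat L+\frac{16}{3m}\Big)X\le\frac X9 .$$

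*Step 3: coupling.* Let $j$ and $k$ be positions in the same epoch. Use primes for the run in which $i_j$ and $i_k$ are exchanged. That run has the same law, so $\mathbb E\phi_{i_j}(e_k)=\mathbb E\phi_{i_k}(e_k')$. The SGD maps are non-expansive, so
$$\|e_k'-e_{k-1}\|\le\eta\|G_k'\|+\eta\big(\|G_j\|+\|G_j'\|\big)\mathbf 1_{j<k}.$$
The root mean square of this distance is at most $\eta(\sqrt{V_k}+2\sqrt{V_j}\,\mathbf 1_{j<k})$. Smoothness of $\phi_{i_k}$ at $e_{k-1}$ and the Cauchy–Schwarz inequality now give
$$\mathbb E\phi_{i_j}(e_k)\le\mathbb E\phi_{i_k}(e_{k-1})+\eta\big(\tfrac52V_k+\tfrac32V_j\mathbf 1_{j<k}\big).$$
Averaging over $j$ turns the left side into $\mathbb EF_p(e_k)$. Sum with the weights $a_k$, using $a_k\le a_j$ for $j<k$ and convexity of $F_p$:
$$\mathbb EF_p(d_p)\le\Phi+4\eta V\le-\frac X2\le-\frac{\Gamma_p}4-\frac{\mathbb E\|d_p\|^2}{16T}.$$

*Step 4: line search.* For $t\in[0,1]$, strong convexity of $F_p$ gives
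$$F(td_p)\le tF_p(d_p)+\tfrac t2\big((\lambda+\delta)t-\lambda\big)\|d_p\|^2 .$$
Take $t=(\lambda+\frac1{8T})/(\lambda+\delta+\frac1{8T})$. Then $\mathbb EF(td_p)\le-t\Gamma_p/4$. By $\frac1P\sum_pF_p\le F$ and (7), the mean of the $\Gamma_p$ is at least $\lambda\Delta^r/(\lambda+\frac4{3T})$. Convexity of $F$ gives
$$\mathbb EF(td^r)\le-\frac3{128}\cdot\frac{\lambda\Delta^r}{\lambda+\delta+1/T}.$$
Exact line search does at least as well as this fixed step. ∎

In an implementation, the taper costs one extra vector per node and no extra communication. If a line search is inconvenient, the fixed step $t=\max\{\lambda,1/(4T)\}/L$ also gives the factor $1-1/(15\kappa)$. Indeed, $\Lambda\ge\max\{\lambda T,\frac14\}$ shows that this step decreases $f$ by at least $\frac t2\,u\cdot d^r$, and (8) applies. With the taper, (8) also provides a stopping rule that is valid on every path:
$$\Delta^r\le\tfrac32\Big(1+\frac1{\lambda T}\Big)\,|g^r\cdot d^r| .$$

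**Conclusion and discussion.** For regularized smooth convex losses and the steps (2) with $\eta\le1/\hat L$, non-increasing weights make the angle test unnecessary, and no other profile does. Among non-increasing profiles with $A(1)>0$, the integral $\int1/|A'|$ decides whether the worst case has the order of gradient descent.

Three points remain. (a) For non-convex losses, [1] suggests stopping SGD early to preserve descent. Weighting can do this job too. Suppose the Hessians of the $\psi_i$ lie between $-\varrho I$ and $\hat LI$, with $\varrho\ge0$ and $\eta\hat L\le1$. Then $\|\tilde e_k\|\le(1+\eta\varrho)\|e_{k-1}\|$. Summing the identity $2\eta\,u\cdot e_k=\|e_k\|^2-\|\tilde e_k\|^2+\eta^2\|u\|^2$ with weights satisfying $a_{k+1}\le a_k/(1+\eta\varrho)^2$ gives $u\cdot d_p\ge\eta\|u\|^2/2$ in every order. (b) Profiles with $A(1)=0$ are covered by Theorem 1 and Theorem 3(i), but we have not determined their rates. Our rates also use the regularization constant $\lambda$, and take no credit for additional strong convexity of the loss. (c) The counterexamples use carefully chosen orders, so they do not conflict with the probabilistic guarantee of [1]. We have run no experiments, and it would be useful to learn how close naturally sorted data come to these orders.
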